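# Weak minimal solutions of a nonconvex set-valued optimization problem by restriction to a line

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short elementary proof of an existence theorem of Chinaie, Fakhar, Fakhar and Hajisharifi. It concerns an upper semicontinuous mapping $F$ with nonempty values on a nonempty compact set $K$, and a closed, algebraically solid convex cone $C$. If each $F(x)+C$ is vectorially closed and $F(K)$ is $C$-proper, then a weak minimal solution exists. The proof works on a single line of the image space and needs $C$-properness only for the individual values $F(x)$.

**Keywords** Algebraic interior · Set-valued optimization · Vector closure · Weak minimal solution

## 1 Introduction and preliminaries

Let $C$ be a convex cone in a real linear space $Y$, with $0\in C$, and write $y\preceq z$ for $z-y\in C$. Given a nonempty set $K$ and a mapping $F:K\rightrightarrows Y$ whose values are nonempty, consider the problem

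$$\text{(SOP)}\qquad \min F(x)\quad\text{subject to}\quad x\in K.$$

We follow the vector approach, which asks for a weak minimal element of $F(K)=\bigcup_{x\in K}F(x)$.

Chinaie, Fakhar, Fakhar and Hajisharifi [1, Theorem 3] proved an existence theorem for (SOP) in which $C$ may have empty topological interior and the values of $F$ need not be convex or bounded. They show by a limit argument that $F(K)+C$ is vectorially closed. They then use the connectedness of $Y$ in its strongest locally convex topology, after comparing the algebraic interior and the vector closures of such sums with their topological counterparts. Later existence results appear in [4] for vector-valued objectives, in [2] for the set approach, and in [6] for cone sequentially compact sets. These assume that the cone has interior points.

Two classical ideas underlie the present proof. The first is to obtain weak minimal elements by sliding a cone along a line. This is the scalarization of Pascoletti and Serafini [8] and of Gerstewitz and Iwanow [3]; its finiteness for cone-proper sets is treated in [7,9]. The second is the intersection of nested closed level sets, as in the Weierstrass theorem and its set-valued versions; see [5, Sect. 4]. Such level sets also occur implicitly in the proof in [1].

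Our aim is to derive the theorem directly from the definitions. The simplification comes from applying compactness first: on a line through an algebraic interior point of $C$ and the origin, $F(K)+C$ *coincides with a single set* $F(\bar x)+C$. All that remains is to take the least element of a set of real numbers. The complete proof consists of Proposition 1 in Sect. 2 and Theorem 1 in Sect. 3, and it uses no cited result.

We now fix the terminology, which agrees with [1]. Let $A\subseteq Y$ be nonempty.

- The algebraic interior of $A$ is
$$\operatorname{cor}(A):=\{a\in A:\ \forall z\in Y\ \exists\lambda>0,\ a+[0,\lambda]z\subseteq A\}.$$
If it is nonempty, then $A$ is algebraically solid.
- For $v\in Y$, put
$$\operatorname{vcl}_v(A):=\{y\in Y:\ \forall\lambda>0\ \exists\lambda'\in[0,\lambda],\ y+\lambda'v\in A\}.$$
We call $A$ vectorially closed if $\operatorname{vcl}_v(A)=A$ for all $v\in Y$.
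- We call $A$ $C$-proper if $A+C\ne Y$.
- The set $\operatorname{WMin}(A,C)$ of weak minimal elements consists of those $\bar y\in A$ for which no $y\in A$ satisfies $\bar y-y\in\operatorname{cor}(C)$.

A weak minimal solution of (SOP) is a point $\bar x\in K$ such that $F(\bar x)$ meets $\operatorname{WMin}(F(K),C)$. When $K$ and $Y$ carry topologies, upper semicontinuity of $F$ means that $\{x\in K:F(x)\subseteq U\}$ is open in $K$ for each open $U\subseteq Y$.

Throughout, $C$ is algebraically solid and $q\in\operatorname{cor}(C)$ is fixed. For any $z\in Y$ we have $q\pm z/t\in C$ when $t>0$ is large, that is,

$$-tq\preceq z\preceq tq\qquad\text{for all sufficiently large }t.\tag{1}$$

## 2 Weak minimal elements

In this section $Y$ carries no topology. For a nonempty set $A\subseteq Y$, define

$$T(A):=\{t\in\mathbb R:\ tq\in A+C\}.$$

This set is nonempty, by (1) applied to a point of $A$.

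**Proposition 1** *Let $A$ be a nonempty subset of $Y$.*

(i) *If $A$ is $C$-proper and $A+C$ is vectorially closed, then $T(A)$ has a least element.*

(ii) *If $m$ is the least element of $T(A)$, then every $\bar y\in A$ with $\bar y\preceq mq$ belongs to $\operatorname{WMin}(A,C)$.*

*Proof* (i) Take $z\notin A+C$. For all large $t$ we have $-tq\preceq z$ by (1), and so $-tq\notin A+C$. Hence $m:=\inf T(A)$ is finite. By the definition of the infimum, $mq\in\operatorname{vcl}_q(A+C)=A+C$.

(ii) Suppose that $y\in A$ and $\bar y-y\in\operatorname{cor}(C)$. Then $\bar y-y-\varepsilon q\in C$ for some $\varepsilon>0$. Thus $y\preceq\bar y-\varepsilon q\preceq(m-\varepsilon)q$, so $m-\varepsilon\in T(A)$, a contradiction. □

Proposition 1 also gives the characterization in [1, Corollary 3].

**Corollary 1** *Let $A$ be a nonempty subset of $Y$. If $\operatorname{WMin}(A,C)\neq\emptyset$, then $A$ is $C$-proper. The converse holds when $A+C$ is vectorially closed.*

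*Proof* Let $\bar y\in\operatorname{WMin}(A,C)$. Since $q+C\subseteq\operatorname{cor}(C)$, we have $\bar y-q\notin A+C$. For the converse, combine the two parts of Proposition 1. □

## 3 Weak minimal solutions of set-valued mappings

From now on, $Y$ is a topological vector space and $K$ is a nonempty compact topological space. If $F(K)$ is $C$-proper, then so is every $F(x)$. The following theorem therefore contains [1, Theorem 3].

**Theorem 1** *Let the algebraically solid convex cone $C$ be closed, and let $F:K\rightrightarrows Y$ be upper semicontinuous with nonempty values. Suppose that, for each $x\in K$, the set $F(x)$ is $C$-proper and $F(x)+C$ is vectorially closed. Then* (SOP) *has a weak minimal solution.*

*Proof* For $t\in T(F(K))$, consider the nonempty set

$$K_t:=\{x\in K:\ tq\in F(x)+C\}=\{x\in K:\ F(x)\cap(tq-C)\neq\emptyset\}.$$

These sets are closed, because $F$ is upper semicontinuous and $tq-C$ is closed. They increase with $t$, because $q\in C$. By compactness they have a common point $\bar x$, which means that

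$$T(F(K))=T(F(\bar x)).\tag{2}$$

By Proposition 1(i) for $A=F(\bar x)$, this set has a least element $m$. Choose $\bar y\in F(\bar x)$ with $\bar y\preceq mq$. By Proposition 1(ii) for $A=F(K)$, we have $\bar y\in\operatorname{WMin}(F(K),C)$. □

**Remark 1** The proof does not need to establish that $F(K)+C$ is vectorially closed. It also avoids the formula $\operatorname{cor}(A+C)=A+\operatorname{cor}(C)$, the comparison of closures, the characterization by algebraic openness, and the auxiliary locally convex topology. These enter the original proof through [1, Propositions 1 and 2, Theorems 1 and 2, Corollary 3].

**Remark 2** The topology of $Y$, the closedness of $C$ and the upper semicontinuity of $F$ serve only to make the sets $K_t$ closed. If this is assumed instead, the proof applies unchanged in any real linear space $Y$.

In [1, Corollary 6], existence for $C$-proper values is obtained by a separate covering argument, assuming both that $C$ is closed and that $\operatorname{int}(C)\neq\emptyset$. Either assumption alone is enough.

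**Corollary 2** *Let the algebraically solid convex cone $C$ be closed or have nonempty interior. Let $F:K\rightrightarrows Y$ be upper semicontinuous with nonempty values, and let each $F(x)+C$ be vectorially closed. Then the following are equivalent:*

(i) *$F(x)$ is $C$-proper for every $x\in K$;*

(ii) (SOP) *has a weak minimal solution;*

(iii) *$F(K)$ is $C$-proper.*

*Proof* Corollary 1 gives (ii) ⇒ (iii), and (iii) ⇒ (i) is immediate. For closed $C$, the implication (i) ⇒ (ii) is Theorem 1.

In the other case, take $q\in\operatorname{int}(C)\subseteq\operatorname{cor}(C)$. For $c\in\operatorname{cl}(C)$ and $\varepsilon>0$, the neighborhood $c+\varepsilon q-C$ of $c$ meets $C$, so $c+\varepsilon q\in C$. Consequently,

$$F(x)+\operatorname{cl}(C)\subseteq\operatorname{vcl}_q(F(x)+C)=F(x)+C.$$

Hence $K_t=\{x\in K:F(x)\cap(tq-\operatorname{cl}(C))\ne\emptyset\}$ is closed, and Remark 2 applies. □

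The next example shows that the two assumptions on $C$ cannot both be dropped.

**Example 1** Let $e_0,e_1,\dots$ be the standard unit vectors of $Y=\ell_2$. Put $x_0=e_0$ and $x_n=e_0+e_n/n$ for $n\ge1$. The set $K=\{x_n:n\ge0\}$ is compact and linearly independent. Choose a linear functional $f$ on $Y$ with $f(x_0)=1$ and $f(x_n)=1/n$ for $n\geq 1$. Let $C=\{f\ge0\}$ and $F(x)=\{x\}$.

Then $\operatorname{cor}(C)=\{f>0\}$ is nonempty, $F$ is upper semicontinuous, and each $F(x)+C=\{f\ge f(x)\}$ is vectorially closed. Moreover, $F(K)+C=\{f>0\}\ne Y$. However, $f$ has no minimum on $K$, so (SOP) has no weak minimal solution.
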